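\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\slope}{\mathrm{slope}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bt}{\mathbf t}

\title{How Far Can Local Structure Improve\\ Entropy-Based Bounds for Diffusion Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aghapour, Bayraktar and Zhang control the discretization error of diffusion sampling through the inequality $\gamma^2|\mmse'(\gamma)|\lesssim H^2$, where $H$ is the entropy of the target. They suggest that separation or local structure of the latent code should give sharper guarantees. We examine this for nearest-neighbour Markov random fields with $n$ tokens and a codebook of size $e^b$. For general targets the optimal exponent of $H$ is $3/2$. On a chain, locality gives a bound nearly linear in $n$. On the square grid there is a threshold at $b\asymp(\log n)^{3/2}$. Well below it, every field has derivative $o((nb)^{3/2})$. Above it, an explicit random tiling with an orthonormal codebook has an all-or-nothing denoising transition and attains the order $(nb)^{3/2}$. A mixture of these tilings, still a nearest-neighbour field, requires $\Omega(H\log\Lambda)$ steps for small total variation error of the output, where $\Lambda$ is the ratio of the endpoint signal-to-noise ratios. This holds with the exact denoiser and for every schedule, and it matches the log-SNR grid.
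\end{abstract}

\section{Introduction}
A diffusion sampler turns noise into data by applying a denoiser at finitely many noise levels. Under minimal assumptions, the standard bounds on the number of levels grow linearly with the ambient dimension \cite{BDDD}. For discrete targets, such as vector-quantized image latents, Aghapour, Bayraktar and Zhang \cite{ABZ} replaced the dimension by the Shannon entropy $H$. They wrote the discretization error in terms of the minimum mean square error (MMSE) as a function of the signal-to-noise ratio (SNR) $\gamma$, and bounded $\gamma^2|\mmse'(\gamma)|$ by $O(H^2)$. They also proposed a loss-adaptive schedule (LAS), which chooses the noise levels from the training loss.

To motivate their assumptions, they model an image latent as a Gibbs distribution on overlapping patches. In their closing section they suggest that separation of the code support, or local structure of the code distribution, should improve both the MMSE estimate and the convergence guarantee. There is good reason to expect this. The usual hard instances are random codebooks, which are decoded all at once in a narrow range of SNR. In a local model, by contrast, a region shares information with the rest of the image only through its boundary.

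We show that the answer depends on the underlying graph and on the size of the codebook. Our results are as follows.
\begin{itemize}
\item We improve the derivative bound from $H^2$ to $H^{3/2}$ (Theorem~\ref{thm:general}).
\item We construct a nearest-neighbour field on the square grid that attains $H^{3/2}$. It has $n$ tokens, an orthonormal codebook, and $O((\log n)^{3/2})$ bits per token (Theorem~\ref{thm:tiling}).
\item We prove that this order of bits per token is necessary when the entropy is comparable to the total number of bits (Theorem~\ref{thm:planar}). On a chain, nearly $n$ bits per token are necessary (Proposition~\ref{prop:chain}).
\end{itemize}
The construction also gives a lower bound on the error of the generated samples.
\begin{itemize}
\item For a nearest-neighbour field with $O((\log n)^{3/2})$ bits per token, every schedule needs $\Omega(H\log\Lambda)$ steps to reach total variation error $0.4$ (Theorem~\ref{thm:steps}). In the worst case over this class, LAS can therefore improve on the log-SNR grid by at most a constant factor.
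\end{itemize}

\section{Related Work}
Reeves and Pfister \cite{RP} expressed the pathwise KL error as the area between the MMSE curve and a Riemann sum. The bound of \cite{ABZ} is quadratic in $H$. Bounds linear in the entropy or the mutual information, which avoid the derivative, appear in \cite{RP,AB}; see also \cite{Wai}. Gao and Jiao \cite[Proposition~5.1]{GJ} showed that in $\R^d$ the expected squared Frobenius norm of the normalized posterior covariance, which equals $\gamma^2|\mmse'(\gamma)|$, has worst-case order $d^{3/2}$. Theorem~\ref{thm:general} is a dimension-free counterpart. Its proof is in the spirit of the square-root bounds on threshold sharpness in \cite{CCFS,OS}.

Query lower bounds for diffusion sampling were proved by Xun and Price \cite{XP} and sharpened in \cite{CCC,WZ}. They apply to all algorithms, but use random codebooks and an adversarially perturbed score. The last two papers split the mass among many codebooks, and \cite{WZ} truncates the likelihood ratio of each codeword. Both devices also occur in our proof of Theorem~\ref{thm:steps}. That theorem concerns a single sampler, but the score is exact, the schedule may depend on the target, and the target is an explicit local model. All-or-nothing transitions for mean-field priors are studied in \cite{NZ}. Transitions in noisy lattice models and the breakdown of local denoising are discussed in \cite{NJ,ZHLOG}.

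Our tiling is a planar analogue of Viterbi's orthogonal convolutional codes \cite{Vit}. Its posterior is controlled by a random-field Ising sum, a correspondence familiar in the physics of glasses \cite{CB}. We bound this sum with an estimate that goes back to Leighton and Shor \cite{LS} and Talagrand, in the form given by Ding and Wirth \cite{DW}.

Theorem~\ref{thm:planar} is a form of the Imry--Ma principle \cite{IM}, proved by Aizenman and Wehr \cite{AW}: disorder rounds first-order transitions in two dimensions. For spin systems with independent disorder, \cite{DHP} gives a doubly logarithmic rate in general, and \cite{DW} finds the sharp length scale of the random-field Ising model. Here the disorder is generated by a sample of the model itself, and the interactions are arbitrary. Our proof combines the multiscale curves of \cite{LS,DW} with a surface tension similar to that of \cite{AP}. In place of Ising monotonicity, it uses the fact that more data cannot increase the MMSE.

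\section{Problem Setup}
Logarithms are natural, and $c,C,C_0,C_1$ are positive universal constants. We write $|\cdot|$ for the Euclidean norm or the cardinality, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

\paragraph{Forward process.}
Let $Z\sim p$ be discrete with finite second moment. Its information content is $\imath=-\log p(Z)$, and $H=\E\imath$. After multiplication by the SNR, the noisy data form the process
\[
Y(\gamma)=\gamma Z+B(\gamma),\qquad \gamma\ge0,
\]
where $B$ is an independent standard Brownian motion. Put $m_\gamma(y)=\E[Z\mid Y(\gamma)=y]$ and $\mmse(\gamma)=\E|Z-m_\gamma(Y(\gamma))|^2$. The I-MMSE identity \cite{GSV} gives $\int_0^\infty\mmse\le2H$, and hence $\mmse(\gamma)\le2H/\gamma$.

\paragraph{Approximate reverse process.}
A schedule is a deterministic grid $0<\gamma_0<\dots<\gamma_K$. Let $\Lambda=\gamma_K/\gamma_0$ and $\Delta_k=\gamma_k-\gamma_{k-1}$. In these coordinates, the sampler of \cite{ABZ} with the exact denoiser is
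\begin{equation}\label{eq:sampler}
\tilde Y_k=\tilde Y_{k-1}+\Delta_k\,m_{\gamma_{k-1}}(\tilde Y_{k-1})+\sqrt{\Delta_k}\,\zeta_k,\qquad \tilde Y_0\overset{d}{=}Y(\gamma_0),
\end{equation}
with independent standard Gaussian vectors $\zeta_k$. Let $P_K$ and $\tilde P_K$ be the laws of $Y(\gamma_K)$ and $\tilde Y_K$.

\paragraph{Discretization error.}
By \cite[Propositions~1 and~2]{ABZ} and an integration by parts,
\begin{equation}\label{eq:area}
\KL(P_K\|\tilde P_K)\le\frac12\sum_{k=1}^K\int_{\gamma_{k-1}}^{\gamma_k}(\gamma_k-\gamma)\,|\mmse'(\gamma)|\,d\gamma .
\end{equation}
The worst cost of a step of given relative length is therefore governed by
\[
\slope(p):=\sup_{\gamma>0}\gamma^2|\mmse'(\gamma)| .
\]

\section{Main Results}
We first define the local targets. We then give the general bound on the slope, a local example that attains it, and the conditions under which locality lowers it.

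\begin{definition}
Let $V$ be the vertex set of a graph with $n$ vertices, and let $b\ge1$. A \emph{token field with $b$ nats per token} is the law of $Z=(\mathsf c(\sigma_i))_{i\in V}$, where $\sigma\in\{1,\dots,q\}^V$ with $q\le e^b$, the codebook $\mathsf c$ is any map into a Euclidean space, and
\[
\PP(\sigma)\propto\prod_{\text{edges }ij}\psi_{ij}(\sigma_i,\sigma_j),\qquad \psi_{ij}\ge0 .
\]
We write $\mathcal G(n,b)$ for the class of such fields on the grid $V=\{1,\dots,L\}^2$, where $n=L^2\ge4$. For $S\subset V$, the set of edges between $S$ and $V\setminus S$ is $\partial S$.
\end{definition}

\begin{remark}
Hard constraints are allowed, and no translation invariance is assumed. We always have $H\le nb$. The lower bounds below have $H\asymp nb$, so they do not come from placing a small hard instance in a corner of a large grid.
\end{remark}

\paragraph{The general bound.}
\begin{theorem}\label{thm:general}
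Every discrete target with finite second moment satisfies
\[
\slope(p)\le80\,\big(\|\imath\|_{3/2}+2\big)^{3/2}.
\]
\end{theorem}
The sub-exponential assumption of \cite{ABZ}, with parameter $\nu$, implies $\|\imath\|_{3/2}\le H+\sqrt2\,\nu$. Under that assumption the slope is thus $O(H^{3/2})$ for $H\ge1$. For every token field it is $O((nb)^{3/2})$.

\paragraph{A local target that attains it.}
View the sites of the grid as unit squares, and fix an integer $s\ge2$. Colour all sides independently and uniformly, using $s^2$ colours for sides shared by two squares and $s$ of these colours for sides on the outer boundary. The token $\sigma_i$ is the quadruple of colours around square $i$, and the codebook sends the $s^8$ quadruples to orthonormal vectors. We call the law of $Z$ the \emph{tiling field}. Its only interaction is that neighbouring tokens agree on their common side. It is uniform on $s^{4n}$ points, so $H=4n\log s$ and its information content is constant. Let $\Phi$ be the standard normal distribution function.

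\begin{theorem}\label{thm:tiling}
There is $C_0$ such that the following holds. Let $n\to\infty$ with $\log s\ge C_0(\log n)^{3/2}$. Then the tiling field satisfies, for each fixed $x\in\R$,
\begin{equation}\label{eq:aon}
\frac1n\,\mmse\Big(\frac{2H+2x\sqrt{2H}}{n}\Big)\longrightarrow1-\Phi(x).
\end{equation}
Consequently $\slope(p)\ge(\pi^{-1/2}-o(1))H^{3/2}$.
\end{theorem}
Thus almost nothing about a typical token can be estimated until the whole image can, although tokens at graph distance two are independent under $p$. The reason is that a tiling which agrees with the true one on a set $T$ must also agree with it across $\partial T$. This costs entropy proportional to $|\partial T|\log s$, which exceeds what the noise can contribute on any $T$.

\paragraph{When locality helps.}
\begin{theorem}\label{thm:planar}
For every $p\in\mathcal G(n,b)$, $\gamma>0$ and $0<w\le1/8$,
\begin{equation}\label{eq:modulus}
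\gamma\big[\mmse((1-w)\gamma)-\mmse((1+w)\gamma)\big]\le C\,nb\,\Big(\frac{b}{(\log(1/w))^{3/2}}\Big)^{1/4}.
\end{equation}
Moreover,
\begin{equation}\label{eq:planar}
\slope(p)\le C\,(nb)^{3/2}\Big(\frac{b}{(\log n)^{3/2}}\Big)^{1/8}.
\end{equation}
\end{theorem}
By \eqref{eq:modulus}, for a fixed codebook size the curves $\gamma\,\mmse(\gamma)/n$ of all planar fields are equicontinuous in $\log\gamma$. No limit of them has a jump. Taking $s=\lfloor e^{b/8}\rfloor$ in Theorem~\ref{thm:tiling}, we obtain the threshold: as $n\to\infty$,
\[
\sup_{p\in\mathcal G(n,b)}\slope(p)=
\begin{cases}
o\big((nb)^{3/2}\big), & b=o\big((\log n)^{3/2}\big),\\[2pt]
\Theta\big((nb)^{3/2}\big), & b\ge C(\log n)^{3/2}.
\end{cases}
\]
In one dimension the gain is much larger.

\begin{proposition}\label{prop:chain}
A token field with $b$ nats per token on a path with $n\ge2$ vertices has $\slope(p)\le C\,nb^2(\log n)^{3/2}$.
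\end{proposition}
Independent binary tokens already have slope of order $n$. For fixed $b$, the proposition is therefore optimal up to the logarithm.

\section{Do Not Count on the Schedule!}
A single steep transition could be handled by placing more steps near it. We now spread many transitions over the whole range of SNR, so that no schedule can concentrate on them.

The benchmark is the geometric grid. For this grid $\gamma_k-\gamma\le(\Lambda^{1/K}-1)\gamma$ in \eqref{eq:area}. Since $\int_0^\infty\gamma|\mmse'|\le2H$, every discrete target satisfies, as in \cite{RP,AB},
\begin{equation}\label{eq:upper}
\KL(P_K\|\tilde P_K)\le(\Lambda^{1/K}-1)H .
\end{equation}
For $H\ge1$ and $\Lambda\ge2$, any fixed accuracy is thus reached in $O(H\log\Lambda)$ steps.

\begin{theorem}\label{thm:steps}
Let $n=L^2$ be large, and fix endpoints $\gamma_0$ and $\Lambda\gamma_0$ with $16\le\Lambda\le n$. There is a target $p\in\mathcal G(n,b)$, with $b\asymp(\log n)^{3/2}$ and $H\asymp nb$, such that for every $K$ and every $K$-step schedule with these endpoints,
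\[
\TV(P_K,\tilde P_K)\ge\frac12-C\Big(\frac{K}{H\log\Lambda}\Big)^{1/4}-o(1).
\]
The term $o(1)$ depends only on $n$. The codebook vectors are pairwise orthogonal, and $p$ has at most $e^{2H}$ atoms.
\end{theorem}

The target is a blank image with probability $1/2$. Otherwise it is a tiling at one of many possible amplitudes. With $o(H\log\Lambda)$ steps, the sampler returns the noisy blank image with probability tending to one.

\begin{remark}
The schedule may depend on $p$ in any way, so the theorem covers LAS and every other rule that computes a grid from the loss curve. It bounds the error of the output, so the obstruction is not caused by the data processing step in \eqref{eq:area}. For $\Lambda=16$, all distances between distinct codebook vectors agree within a factor $2$. The restriction to the sampler \eqref{eq:sampler} matters: the state-adaptive sampler of \cite{CCC} needs only $\sqrt H\,\mathrm{polylog}(n)$ queries on this target.
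\end{remark}

\section{Future work}
Theorem~\ref{thm:planar} and Proposition~\ref{prop:chain} concern the MMSE curve. We have not proved that $o(nb\log\Lambda)$ sampling steps suffice below the threshold. We also do not claim that the powers $1/4$ and $1/8$ in Theorem~\ref{thm:planar} are optimal. Our examples have ambient dimension $nq$, and it would be useful to have versions of dimension $O(nb)$. Finally, the Imry--Ma argument suggests that on a three-dimensional grid, as for video, a codebook of fixed size already allows slope of order $n^{3/2}$.

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
We prove two lemmas for token fields, since they are needed again later. A general target with finite support is treated as a single site with an arbitrary law. Replacing $Z$ by $\sqrt\gamma Z$ turns $\mmse(t)$ into $\gamma\,\mmse(\gamma t)$, so each upper bound only has to be proved at $\gamma=1$.

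A \emph{profile} $\bt=(t_i)_{i\in V}$ assigns an SNR to each site, and a number stands for a constant profile. Under $\bt$ we observe each $Y_i$ up to time $t_i$. The posterior is proportional to
\[
\PP(\sigma)\prod_i\exp\big(\langle\mathsf c(\sigma_i),y_i\rangle-t_i|\mathsf c(\sigma_i)|^2/2\big),\qquad y_i=Y_i(t_i),
\]
so it is a Markov field on the same graph. Let $m^\bt$ and $\Sigma^\bt$ be the posterior mean and covariance of $Z$. Then $\nabla_{y_j}m_i^\bt=\Sigma^\bt_{ij}$. Put
\[
v^\bt=Z-m^\bt,\qquad u_i(\bt)=\E|v_i^\bt|^2,\qquad \kappa_{ij}(\bt)=\E\|\Sigma_{ij}^\bt\|_F^2 .
\]
If $I(\bt)$ is the mutual information between $\sigma$ and the observations, then \cite{GSV,PP}
\begin{equation}\label{eq:immse}
\partial_iI=\tfrac12u_i,\qquad \partial_ju_i=-\kappa_{ij}.
\end{equation}
In particular $|\mmse'(t)|=\sum_{i,j}\kappa_{ij}(t)$.

For $A\subset V$, let $\pi$ be the conditional law of $\sigma_A$ given the observations outside $A$, and let $\imath_A=-\log\pi(\sigma_A)$. We use twice that $\PP(W>x)\le e^{-x}$ for all $x\ge0$ implies $\|W_+\|_r\le r$ for $r\ge1$. Since $\pi$ has at most $e^{b|A|}$ atoms, this gives
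\begin{equation}\label{eq:iota}
\|\imath_A\|_r\le b|A|+r .
\end{equation}

\begin{lemma}\label{lem:moment}
If $t_i\ge t>0$ on $A$, then $\big\||v_A^\bt|^2\big\|_r\le(8/t)(\|\imath_A\|_r+r)$ for all $r\ge1$.
\end{lemma}
\begin{proof}
We refine the Bhattacharyya argument of \cite{ABZ}. Let $\sigma'$ be an independent posterior sample, with corresponding $Z'$ and $\imath_A'$. Let $\varphi_a$ be the density of $y_A$ given $\sigma_A=a$. Given the observations outside $A$, the probability that $(\sigma_A,\sigma_A')=(a,a')$ is
\[
\int\frac{\pi(a)\varphi_a\,\pi(a')\varphi_{a'}}{\sum_{a''}\pi(a'')\varphi_{a''}}
\le\sqrt{\pi(a)\pi(a')}\int\sqrt{\varphi_a\varphi_{a'}}
\le\sqrt{\pi(a)\pi(a')}\,e^{-t|\mathsf c(a)-\mathsf c(a')|^2/8}.
\]
Hence $W=t|Z_A-Z_A'|^2/8-(\imath_A+\imath_A')/2$ satisfies $\E e^W\le1$, and so $\|W_+\|_r\le r$. Since $\imath_A'$ has the law of $\imath_A$, the claimed bound holds for $|Z_A-Z_A'|^2$. Jensen's inequality in $Z'$ completes the proof.
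\end{proof}

The following variable does not depend on $\bt$:
\[
\xi_A=\sum_{j\in A}\big\langle v_j^{1/4},\,B_j(\tfrac12)-B_j(\tfrac14)\big\rangle .
\]
Here $v^{1/4}$ is the residual at the constant profile $1/4$. Given $\sigma$ and the noise up to time $1/4$, the variable $\xi_A$ is centred Gaussian with variance $|v_A^{1/4}|^2/4$. Lemma~\ref{lem:moment} gives, for $r\ge2$,
\begin{equation}\label{eq:xi}
\|\xi_A\|_r\le\sqrt{8r(\|\imath_A\|_{r/2}+r/2)}\le\sqrt{8r(b|A|+r)} .
\end{equation}

\begin{lemma}\label{lem:ibp}
If $t_j\ge1/2$ for all $j$, then $\sum_{j\in A}\kappa_{ij}(\bt)=-2\,\E\big[|v_i^\bt|^2\xi_A\big]$.
\end{lemma}
\begin{proof}
Let $f(\sigma,y)$ be smooth in $y$ with bounded gradient. Gaussian integration by parts in the increment $B(\frac12)-B(\frac14)$ gives
\begin{equation}\label{eq:ibp}
\E[f\,\xi_A]=\frac14\sum_{j\in A}\E\langle\nabla_{y_j}f,\,v_j^{1/4}\rangle .
\end{equation}
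For $f=|v_i^\bt|^2$, the right side is $-\frac12\sum_{j\in A}\E[(v_i^\bt)^\top\Sigma_{ij}^\bt v_j^{1/4}]$. The difference $v_j^{1/4}-v_j^\bt$ is a function of the observations, and $v_i^\bt$ has conditional mean zero. We may therefore replace $v_j^{1/4}$ by $v_j^\bt$, and the expectation becomes $\kappa_{ij}(\bt)$.
\end{proof}

For a single site, H\"older's inequality now gives
\[
|\mmse'(1)|\le2\big\||v^1|^2\big\|_{3/2}\|\xi_V\|_3\le16\sqrt{24}\,\big(\|\imath\|_{3/2}+\tfrac32\big)^{3/2}.
\]
This proves Theorem~\ref{thm:general} for finite support. For countable support, condition $p$ on an increasing sequence of finite sets. Conditioning lowers the information content of each remaining atom, and the output density and posterior covariance converge pointwise. Fatou's lemma applied to $|\mmse'(1)|=\E\|\Sigma^1\|_F^2$ gives the result. \qed

\medskip
For later use, the two lemmas and the Cauchy--Schwarz inequality show that, whenever all $t_j\ge1/2$,
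\begin{equation}\label{eq:smooth}
\sum_{j\in A}\kappa_{ij}(\bt)\le C_1b^{3/2}|A|^{1/2}\qquad(i\in V,\ A\subset V).
\end{equation}

\section{Proof of Theorem~\ref{thm:tiling}}\label{app:tiling}
Write $J=\log s$, $H_0=4Jn$ and $\rho=n\gamma$. We assume that $J\ge C_0(\log n)^{3/2}$ and that $n$ is large. For a point $z$ of the support and an observation $y$, define
\[
\lambda_i(z)=\langle z_i,y_i\rangle-\frac\gamma2-4J,\qquad
\omega(z)=\exp\sum_i\lambda_i(z),\qquad \Omega=\sum_z\omega(z).
\]
The posterior probability of $z$ is $\omega(z)/\Omega$. Let $\E_0$ denote expectation when $y\sim\mathcal N(0,\gamma I)$, and let $\E$ refer to $y=Y(\gamma)$. For every $f\ge0$,
\begin{equation}\label{eq:change}
\E_0\sum_z\omega(z)f(z,y)=\E f(Z,y).
\end{equation}
In particular, $\Omega$ is the likelihood ratio of the two laws of $y$. Under $\E$ we have $\lambda_i(Z)=\gamma/2-4J+\sqrt\gamma\,g_i$, where the $g_i$ are independent standard Gaussians. Thus $\omega_*=\omega(Z)$ satisfies
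\begin{equation}\label{eq:omega}
\log\omega_*\sim\mathcal N(\rho/2-H_0,\rho).
\end{equation}

Let $\bar\lambda(z)$ be the average of the $\lambda_i(z)$. Call $z$ \emph{balanced} if
\[
\Big|\sum_{i\in T}\big(\lambda_i(z)-\bar\lambda(z)\big)\Big|\le\frac J2|\partial T|\qquad\text{for all }T\subset V .
\]
Decompose $\Omega=\omega_*+R+R_0$. Here $R_0$ collects the points that agree with $Z$ at no site, and $R$ those that agree with $Z$ at some but not all sites.

\begin{lemma}\label{lem:balanced}
Let $\rho\le8H_0$. There is $\varepsilon=e^{-cJ}$ such that $\PP(Z\text{ is not balanced})\le\varepsilon$ and $\E[R_0\mid Z,g]\le1$, and
\[
\E[R\mid Z,g]\le\varepsilon\max(1,\omega_*)\quad\text{whenever $Z$ is balanced.}
\]
\end{lemma}
\begin{proof}
We use the following result \cite[Proposition~2.2 and equation~(11)]{DW}. For $x>0$, with probability at least $1-2e^{-x^2/2}$, every connected $T\subset V$ satisfies
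\begin{equation}\label{eq:DW}
\Big|\sum_{i\in T}g_i\Big|\le\big(C(\log n)^{3/4}+x\big)\,|\partial_{\mathbb Z^2}T|,
\end{equation}
where $\partial_{\mathbb Z^2}T$ is the edge boundary in the whole lattice. Summing over components extends \eqref{eq:DW} to all $T$.

The balance condition is unchanged when $T$ is replaced by its complement, so let $|T|\le n/2$. Call a row or column \emph{full} if it lies in $T$, and \emph{mixed} if it meets both $T$ and its complement. There are at most $|\partial T|$ mixed lines, at most $L/2$ full rows, and at most $L/2$ full columns. If some row is full, then at least $L/2$ columns are mixed. So there are no more full rows than mixed columns, and likewise no more full columns than mixed rows. Hence at most $2|\partial T|$ lines meet $T$, which gives
\[
|\partial_{\mathbb Z^2}T|\le5|\partial T|,\qquad |T|\le|\partial T|^2 .
\]
The average $\bar g$ satisfies $\sqrt n|\bar g|\le x$ with probability at least $1-2e^{-x^2/2}$. On both events,
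\[
\Big|\sum_{i\in T}(g_i-\bar g)\Big|\le\big(5C(\log n)^{3/4}+6x\big)|\partial T| .
\]
Take $x=\sqrt J/150$. Since $\gamma\le32J$, the point $Z$ is then balanced, provided $C_0$ is large enough. This proves the first claim.

Fixing the tokens on a set $T$ fixes colours of total entropy $4J|T|+J|\partial T|$. So at most $e^{4J(n-|T|)-J|\partial T|}$ points $z$ agree with $Z$ exactly on $T$. For such a point and $i\notin T$, the vector $z_i$ is orthogonal to $Z_i$. Given $Z$ and $g$, the factors $e^{\lambda_i(z)}$ with $i\notin T$ are therefore independent with mean $e^{-4J}$. The total weight of these points has conditional mean at most
\begin{equation}\label{eq:ising}
\exp\Big(\sum_{i\in T}\lambda_i(Z)-J|\partial T|\Big).
\end{equation}
For $T=\emptyset$ this equals $1$. If $Z$ is balanced, it is at most $\max(1,\omega_*)e^{-J|\partial T|/2}$. A set is determined by its boundary up to complementation, and there are fewer than $2n$ edges. Therefore
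\[
\sum_{T\ne\emptyset,V}e^{-J|\partial T|/2}\le2\sum_{k\ge1}(2ne^{-J/2})^k\le8ne^{-J/2}\le\varepsilon .\qedhere
\]
\end{proof}

Now take $\rho=2H_0+2x\sqrt{2H_0}$. The inner product $\langle Z,z\rangle$ counts the sites at which $Z$ and $z$ agree, so
\[
\frac{\omega_*}{\omega_*+R+R_0}\le\frac{\langle Z,m_\gamma\rangle}{n}\le\min\Big(1,\frac{\omega_*+R}{\Omega}\Big).
\]
By Lemma~\ref{lem:balanced}, $R/\max(1,\omega_*)\to0$ in probability. Both $R_0$ and $1/\Omega$ have mean at most $1$. Thus $\langle Z,m_\gamma\rangle/n$ tends in probability to $1$ on the event $\{\omega_*>H_0\}$, and to $0$ on the event $\{\omega_*<1/H_0\}$. By \eqref{eq:omega}, the probabilities of these events tend to $\Phi(x)$ and $1-\Phi(x)$. Since $\mmse(\gamma)=n-\E\langle Z,m_\gamma\rangle$, this proves \eqref{eq:aon}.

The mean value theorem between the parameters $0$ and $x>0$ gives
\[
\slope(p)\ge\Big(\frac{2H_0}{n}\Big)^2\,\frac{n\big(\Phi(x)-\frac12-o(1)\big)}{2x\sqrt{2H_0}/n}
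=\sqrt2\,H_0^{3/2}\,\frac{\Phi(x)-\frac12-o(1)}{x}.
\]
Let $n\to\infty$ and then $x\downarrow0$. \qed

\section{Proof of Theorem~\ref{thm:planar}}
We take $\gamma=1$ and use the notation of Appendix~\ref{app:general}. The idea is to raise the SNR on a set $S$ and lower it elsewhere. The Markov property limits the influence of the two sides on each other. A jump in the MMSE forces such influence at every scale at which the boundary of $S$ is rough.

\paragraph{The influence across a boundary.}
For $0\le h\le1/2$, let $I(S,h)$ and $u_i(S,h)$ refer to the profile equal to $1+h$ on $S$ and $1-h$ elsewhere. Define
\[
e_i(S,h)=\begin{cases}u_i(S,h)-u_i(V,h),&i\in S,\\ u_i(\emptyset,h)-u_i(S,h),&i\notin S.\end{cases}
\]
These numbers are nonnegative by \eqref{eq:immse}. Let
\[
\mathcal T(h)=I(S,h)+I(S^c,h)-I(V,h)-I(\emptyset,h).
\]
Then $\mathcal T(0)=0$, and \eqref{eq:immse} gives $2\mathcal T'(h)=\sum_i[e_i(S,h)+e_i(S^c,h)]$.

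Put $X=Y(1+h)-Y(1-h)$. The variables $X_S$, $X_{S^c}$ and $Y(1-h)$ are independent given $\sigma$. The chain rule therefore identifies $\mathcal T(h)$ with the mutual information of $X_S$ and $X_{S^c}$ given $Y(1-h)$. These two vectors become independent when we also condition on the tokens at the endpoints in $S$ of the edges of $\partial S$. Those tokens have entropy at most $b|\partial S|$. Hence $\mathcal T(h)\le b|\partial S|$, and
\begin{equation}\label{eq:budget}
\int_0^{1/2}\sum_ie_i(S,h)\,dh\le2b|\partial S| .
\end{equation}

Let $D_i=u_i(1-w)-u_i(1+w)$, so that $D=\sum_iD_i$ is the left side of \eqref{eq:modulus}. Suppose that $S^-\subset S^+$, that $i\in T=S^+\setminus S^-$, and that $h\ge w$. Raising the SNR on $T$ from $1-h$ to $1+h$ and using \eqref{eq:smooth}, we get
\begin{equation}\label{eq:flip}
\begin{aligned}
e_i(S^+,h)+e_i(S^-,h)&=\big[u_i(\emptyset,h)-u_i(V,h)\big]-\big[u_i(S^-,h)-u_i(S^+,h)\big]\\
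&\ge D_i-2C_1h\,b^{3/2}|T|^{1/2}.
\end{aligned}
\end{equation}

\paragraph{A boundary that is rough at many scales.}
Set
\[
N=\lfloor\log_8(1/w)\rfloor\ge1,\qquad \alpha=N^{-1/2},\qquad \eta=(b/N^{3/2})^{1/4}.
\]
We must show $D\le C\eta\,nb$. Since $D\le\mmse(1/2)\le4nb$, we may assume $b\le N^{3/2}$.

Let $\theta$ be uniform on $\{1,\dots,4^N\}$, and let $\chi_{k,j}$ be independent uniform signs. Define
\[
f(x)=\alpha\sum_{k=N+1}^{2N}\chi_{k,\lfloor(x+\theta)/2^k\rfloor}\operatorname{dist}(x+\theta,2^k\mathbb Z),\qquad
S_a=\{(x_1,x_2)\in V:\ x_2\le a+f(x_1)\}
\]
for $a\in\R$. A vertical edge lies in $\partial S_a$ for a set of $a$ of length $1$. For a horizontal edge this length is $|f(x_1+1)-f(x_1)|$. The increment of $f$ is $\alpha$ times a sum of $N$ independent signs, so its absolute value has mean at most $1$. Therefore
\begin{equation}\label{eq:length}
\E\int_\R|\partial S_a|\,da\le2n,
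\end{equation}
where the expectation is over $\theta$ and the signs.

Fix a site $i=(x_1,x_2)$ and a scale $k\in\{N+1,\dots,2N\}$. Condition on $\theta$ and on all signs except the one of scale $k$ that occurs in $f(x_1)$. Its two values give sets $S_a^-\subset S_a^+$. Their difference occupies at most $2^k$ columns, with at most $\alpha2^k+1\le2\alpha2^k$ sites in each. It contains $i$ for a set of $a$ of length $2\alpha\operatorname{dist}(x_1+\theta,2^k\mathbb Z)$, and this length has mean $\alpha2^k/2$. We use \eqref{eq:flip} for these values of $a$, and $e_i\ge0$ for the others. For $w\le h\le1/2$ this gives
\begin{equation}\label{eq:scale}
\E\int_\R e_i(S_a,h)\,da\ge\frac{\alpha2^k}{4}\Big(D_i-3C_1h\,b^{3/2}\alpha^{1/2}2^k\Big).
\end{equation}

Let $h_k=\eta\,2^{-k}(\alpha b)^{-1/2}=b^{-1/4}N^{-1/8}2^{-k}$. The intervals $[h_k/2,h_k]$ have disjoint interiors. They lie in $[w,1/2]$, because $h_k\le2^{-k}$ and $h_{2N}/2\ge N^{-1/2}2^{-2N-1}\ge8^{-N}\ge w$. Integrate \eqref{eq:scale} over $[h_k/2,h_k]$, and sum over $k$ and $i$. Comparing with \eqref{eq:budget} and \eqref{eq:length}, we obtain
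\[
\frac{N\eta\sqrt\alpha}{8\sqrt b}\,\big(D-3C_1\eta\,nb\big)\le4nb .
\]
Since $N\sqrt{\alpha/b}=\eta^{-2}$, this says $D\le(3C_1+32)\,\eta\,nb$, which proves \eqref{eq:modulus}.

\paragraph{From the modulus to the derivative.}
Take $w=n^{-1/4}/8$. Since $\mmse(1)\le2nb$, some $t\in[1,1+w]$ satisfies $|\mmse'(t)|\le2nb/w=16n^{5/4}b$. Lemma~\ref{lem:ibp} uses the same variable $\xi_V$ at both SNR values $1$ and $t$. Hence
\[
|\mmse'(1)-\mmse'(t)|=2\Big|\E\big[(|v^1|^2-|v^t|^2)\,\xi_V\big]\Big|
\le2\,\big\||v^1-v^t|\big\|_2\,\big\||v^1|+|v^t|\big\|_4\,\|\xi_V\|_4 .
\]
By orthogonality, $\E|v^1-v^t|^2=\mmse(1)-\mmse(t)\le D$. The other two norms are at most $C\sqrt{nb}$, by Lemma~\ref{lem:moment}, \eqref{eq:iota} and \eqref{eq:xi}. Therefore
\[
|\mmse'(1)|\le16n^{5/4}b+C\,nb\sqrt D .
\]
By \eqref{eq:modulus} and $b\ge1$, both terms are bounded by the right side of \eqref{eq:planar}. \qed

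\section{Proof of Proposition~\ref{prop:chain}}
We work at the constant profile $1$. Let $A$ and $A'$ be adjacent intervals of length at most $\ell$, with $A$ on the left, and let $k=\max A$. Put
\[
U=\E[Z_{A'}\mid\sigma_k,Y(1)]-\E[Z_{A'}\mid Y(1)]=\nabla_{y_{A'}}\log\PP(\sigma_k\mid Y(1)=y).
\]
Condition on $\sigma_1,\dots,\sigma_k$ and on all observations up to time $1$. This determines $\xi_A$. By the Markov property, the conditional mean of $|v_{A'}^1|^2$ is $|U|^2$ plus a function of $\sigma_k$ and $(Y_j(1))_{j>k}$. That function does not involve the noise on $A$, so it is orthogonal to $\xi_A$. Lemma~\ref{lem:ibp} gives
\begin{equation}\label{eq:cross}
\sum_{i\in A',\,j\in A}\kappa_{ij}=-2\,\E\big[|U|^2\xi_A\big].
\end{equation}

Since $U$ has mean zero given the observations, $\E\langle U,v_{A'}^{1/4}\rangle=\E\langle U,Z_{A'}\rangle=\E|U|^2$. Apply \eqref{eq:ibp} to $f=\log\PP(\sigma_k\mid Y(1))$. As in \eqref{eq:iota}, $\|f\|_2\le b+2$, so
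\[
\E|U|^2=4\,\E[f\xi_{A'}]\le Cb\sqrt{b\ell}.
\]
Jensen's inequality and Lemma~\ref{lem:moment} also give $\||U|^2\|_2\le Cb\ell$.

Let $r=2+\log(b\ell)$, with conjugate exponent $r'$. Interpolation between $L^1$ and $L^2$ yields
\[
\big\||U|^2\big\|_{r'}\le Cb\sqrt{b\ell}\,(b\ell)^{1/r}\le Cb\sqrt{b\ell}.
\]
By \eqref{eq:xi}, $\|\xi_A\|_r\le C\sqrt{rb\ell}$. So \eqref{eq:cross} is at most $Cb^2\ell\sqrt{\log(nb)}$.

Any two distinct sites lie in a pair of sibling dyadic intervals. For each length $\ell=2^j<n$ there are at most $n/\ell$ such pairs. The diagonal terms sum to at most $C_1nb^{3/2}$ by \eqref{eq:smooth}. Hence
\[
|\mmse'(1)|\le Cnb^2\log n\,\sqrt{\log(nb)} .
\]
This proves the claim for $b\le n$. For $b>n$ it follows from Theorem~\ref{thm:general}, since then $(nb)^{3/2}\le nb^2$. \qed

\section{Proof of Theorem~\ref{thm:steps}}
Take $s=\lceil\exp(C_0(\log n)^{3/2})\rceil$ and keep the notation of Appendix~\ref{app:tiling}. Then $H_0\le n^2$, while $\varepsilon$ is smaller than every power of $1/n$. We first study one tiling field when its input is pure noise. Let
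\[
F=n^{-1/2}\sum_z\omega(z)\,z,
\]
so that $|F|\le\Omega$. By \eqref{eq:omega},
\begin{equation}\label{eq:low}
\PP(\log\omega_*>-H_0/4)\le e^{-H_0/32}\qquad\text{if }\rho\le H_0 .
\end{equation}

\begin{lemma}\label{lem:null}
\begin{enumerate}
\item[(a)] If $\rho\le8H_0$ and $\tau>0$, then
\[
\E_0\min\Big(1,\frac{|F|^2}{\tau^2}\Big)\le\frac2\tau\,\E e^{-|\log\omega_*-\log\tau|}+\varepsilon\Big(\frac4\tau+\frac2{\tau^2}\Big).
\]
\item[(b)] If $\rho\ge8H_0$, then $\E_0\sqrt\Omega\le e^{-H_0/2}$.
\item[(c)] Uniformly over $\rho\le H_0$, we have $\E_0|\Omega-1|=o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Call $z$ heavy if $\omega(z)>\tau$. Among the other points, let $F_1$ be the contribution to $F$ of the balanced ones and $F_2$ that of the unbalanced ones. Then
\[
\min(1,|F|^2/\tau^2)\le\one\{\text{some point is heavy}\}+2|F_1|^2/\tau^2+2|F_2|/\tau .
\]
By \eqref{eq:change}, the first term has mean at most $\E[\omega_*^{-1};\,\omega_*>\tau]$, and $\E_0|F_2|\le\varepsilon$. The normalized inner products $\langle z,z'\rangle/n$ lie in $[0,1]$, and they vanish when $z$ and $z'$ agree nowhere. So \eqref{eq:change} and Lemma~\ref{lem:balanced} give
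\[
\E_0|F_1|^2\le\E\big[\omega_*+R;\ Z\text{ balanced},\ \omega_*\le\tau\big]\le\E[\omega_*;\,\omega_*\le\tau]+\varepsilon(1+\tau).
\]
Adding the three bounds proves (a).

(b) We have $\E_0\sqrt\Omega\le\sum_z\E_0\sqrt{\omega(z)}=e^{H_0/2-\rho/8}$.

(c) Let $\Omega'\le\Omega$ be the total weight of the balanced points with $\omega(z)\le e^{-H_0/4}$. By \eqref{eq:change}, \eqref{eq:low} and Lemma~\ref{lem:balanced},
\[
\E_0\Omega'=1-o(1),\qquad \E_0\Omega'^2\le\E_0[\Omega'\Omega]\le e^{-H_0/4}+\varepsilon+1 .
\]
Thus $\Omega'\to1$ in $L^2$. Since $\E_0\Omega=1$, also $\E_0(\Omega-\Omega')\to0$.
\end{proof}

\paragraph{The target.}
Let
\[
M=\big\lfloor\sqrt{H_0}\log(\Lambda/8)\big\rfloor\asymp\sqrt{H_0}\log\Lambda,\qquad
r_j^2=\frac{H_0}{n\gamma_0}\,e^{-j/\sqrt{H_0}}\quad(1\le j\le M).
\]
Take $M$ copies of the tiling field in mutually orthogonal subspaces, and multiply the $j$th by $r_j$. The target $p$ gives mass $1/(2M)$ to each copy and mass $1/2$ to the zero vector.

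This is a token field. A token is either blank, with codebook vector $0$, or a pair consisting of a label $j$ and a quadruple of colours. Two neighbours must both be blank, or else have the same label and matching colours. The mixture weights are absorbed into one edge factor. There are $1+Ms^8$ tokens, so we may take $b=9J$. The entropy is $H=\log2+\frac12(H_0+\log M)\asymp nb$, and there are $1+Me^{H_0}\le e^{2H}$ atoms.

At SNR $\gamma$, the $j$th copy is a unit tiling field with parameter $\rho_j=n\gamma r_j^2$, whose input is $r_j$ times the $j$th block of $y$. Let $F_j$ and $\Omega_j$ be the corresponding quantities. By construction, $\rho_j\le H_0$ at $\gamma_0$ and $\rho_j\ge8H_0$ at $\gamma_K$. Throughout the range, $\rho_j\le nH_0$.

\paragraph{One step from pure noise.}
The $j$th block of $m_\gamma(y)$ equals $r_j\sqrt n\,F_j/(M+\sum_l\Omega_l)$. For a step of length $\Delta=h\gamma$, where necessarily $h\le n$, it follows that
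\begin{equation}\label{eq:blocks}
\min\big(1,\Delta|m_\gamma|^2\big)\le\sum_j\min\big(1,\,h\rho_j|F_j|^2/M^2\big).
\end{equation}
If $\rho_j>8H_0$, we use $\min(1,x)\le x^{1/4}$ and Lemma~\ref{lem:null}(b). The $j$th term then has $\E_0$-mean at most $(n^2H_0)^{1/4}e^{-H_0/2}$.

If $\rho_j\le8H_0$, we use Lemma~\ref{lem:null}(a) with $\tau=M/\sqrt{8hH_0}\ge1/n$. The terms containing $\varepsilon$ are smaller than every power of $1/n$. By \eqref{eq:low}, so are the main terms with $\rho_j\le H_0$.

The remaining values $\rho_j\in[H_0,8H_0]$ are at least $\sqrt{H_0}$ apart. The densities of the corresponding Gaussians in \eqref{eq:omega} therefore sum, at every point $x$, to at most
\[
\sum_j\frac1{\sqrt{H_0}}\exp\Big(-\frac{(x+H_0-\rho_j/2)^2}{16H_0}\Big)\le\frac{C}{\sqrt{H_0}} .
\]
So these main terms sum to at most $C/(\tau\sqrt{H_0})$. Altogether,
\begin{equation}\label{eq:onestep}
\E_0\min\big(1,\Delta|m_\gamma|^2\big)\le C\sqrt h/M+n^{-10}.
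\end{equation}

\paragraph{Summing over the schedule.}
We may assume $K\le H\log\Lambda$, since otherwise the claim is trivial. In particular $K\le n^2$. Let $h_k=\Delta_k/\gamma_{k-1}$, so that $\prod_k(1+h_k)=\Lambda$.

If $h_k\le1$, then $h_k\le2\log(1+h_k)$. By the Cauchy--Schwarz inequality, these steps contribute at most $\sqrt{2K\log\Lambda}$ to $\sum_k\sqrt{h_k}$. If $h_k>1$, then $\sqrt{h_k}\le4(\sqrt{1+h_k}-1)$. Since $\sum_k(x_k-1)\le\prod_kx_k$ for numbers $x_k\ge1$, these steps contribute at most $4\sqrt\Lambda\le4\sqrt n=o(M)$. Hence \eqref{eq:onestep} gives
\begin{equation}\label{eq:beta}
\beta:=\sum_{k=1}^K\E\min\Big(1,\Delta_k\big|m_{\gamma_{k-1}}(B(\gamma_{k-1}))\big|^2\Big)\le C\sqrt{\frac{K}{H\log\Lambda}}+o(1).
\end{equation}

\paragraph{The sampler stays close to pure noise.}
Let $Q^0$ be the law of $(B(\gamma_k))_{k=0}^K$. Let $Q$ be the law of the trajectory \eqref{eq:sampler} started from $\mathcal N(0,\gamma_0I)$. Define $Q'$ in the same way as $Q$, but with zero drift at any step for which $\Delta_k|m_{\gamma_{k-1}}|^2>1$. Let $G$ be the set of trajectories that have no such step.

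The densities of $Q$ and $Q'$ agree on $G$, and $Q^0(G^c)\le\beta$. The chain rule gives $\KL(Q^0\|Q')\le\beta/2$. By Pinsker's inequality, every event $A$ satisfies
\begin{equation}\label{eq:compare}
Q(A)\ge Q'(A\cap G)\ge Q^0(A)-\beta-\sqrt\beta/2 .
\end{equation}
By Lemma~\ref{lem:null}(c), starting from the law of $Y(\gamma_0)$ instead changes all probabilities by $o(1)$.

Finally, let $A$ be the event that $\Omega_j\le1$ for all $j$ at the terminal SNR. By Lemma~\ref{lem:null}(b), $Q^0(A)\ge1-Me^{-H_0/2}$. If $Z$ comes from the $j$th copy, then $Y(\gamma_K)\in A$ has probability at most
\[
\E_0[\Omega_j;\,\Omega_j\le1]\le\E_0\sqrt{\Omega_j}\le e^{-H_0/2}.
\]
Thus $P_K(A)\le\frac12+o(1)$, whereas \eqref{eq:compare} gives $\tilde P_K(A)\ge1-\beta-\sqrt\beta/2-o(1)$. Together with \eqref{eq:beta}, this proves the theorem. \qed

\end{document}
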